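\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hh}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\la}{\lambda}
\newcommand{\fh}{f_{\hh}}
\newcommand{\wh}{\widehat}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{An Elementary Proof of the Generalization Bounds\\ for Learning with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rudi and Rosasco proved that ridge regression on $O(\sqrt n\log n)$ random features has excess risk $O(1/\sqrt n)$, and gave a number of features that suffices for each of the faster rates of kernel ridge regression. We give a short proof of these results, in high probability and for the whole range of parameters. It uses no matrix Bernstein inequality, no inequality for fractional powers of operators and no empirical process theory. The only fact needed about random operators is a one-sided bound on an empirical covariance, which we obtain by writing a power of an average as the mean of a random product of contractions.
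\end{abstract}

\section{Introduction}

Kernel ridge regression on $n$ examples solves a linear system with $n$ unknowns. Random features \cite{RaRe07} replace it by a system with $M$ unknowns, and one would like $M$ to be as small as accuracy allows. The first guarantees \cite{RaRe08} needed $M$ of order $n$ for an error of order $1/\sqrt n$. Rudi and Rosasco \cite{RR} lowered this to $\sqrt n\log n$. Their full theorem also gives fast rates, with a number of features that depends on the smoothness of the target, the spectrum of the kernel and the way the features are drawn.

The proof in \cite{RR} splits the error into five terms and handles them through ten lemmas and ten propositions. It imports a Bernstein inequality for random operators \cite{Tropp12,Minsker}, which rests on Lieb's concavity theorem, and the Cordes inequality. The more elementary analyses that we know of \cite{LN,MR} do not reach the full statement.

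In this paper we prove the full statement from the spectral theorem, Taylor's formula and the inequalities of Jensen and Markov. Two observations make this possible. First, drawing the features and drawing the data produce errors of the same form: each solves a linear system whose matrix is a regularized empirical covariance and whose right-hand side is a centered average of independent \emph{vectors}. So no difference of operators has to be bounded in norm, and a crude lower bound on the covariance is enough. Second, such a lower bound follows from the one-step estimate for the randomized Kaczmarz method.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} states the results and relates the argument to earlier work. The proof is in Appendix~\ref{app:proofs}, and the two probabilistic inequalities it uses are proved in Appendix~\ref{app:conc}.

\section{Ridge regression with random features}\label{sec:setting}

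\paragraph{The learning problem.}
Let $(x_i,y_i)_{i=1}^n$ be independent draws from a distribution $\rho$ on $X\times\R$, and let $\EE(f)=\E(f(x)-y)^2$. We write $L^2$ for $L^2(X,\rho_X)$, where $\rho_X$ is the law of $x$. The kernel is
\[
K(x,x')=\int_\Omega\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega),\qquad |\psi|\le\kappa\ \text{ a.s.},
\]
where $\pi$ is a probability measure and $\kappa\ge1$. As in \cite{RR}, $X$ is separable and $\psi$ is continuous; this matters only for measurability and separability. Let $\hh$ be the reproducing kernel Hilbert space of $K$. We assume throughout that $\EE$ has a minimizer $\fh$ over $\hh$. It need not be the regression function.

\paragraph{The estimator.}
Draw $\omega_1,\dots,\omega_M$ from $\pi$, independently of each other and of the data, and put $\phi(x)=M^{-1/2}(\psi(x,\omega_j))_{j=1}^M$. For $\la>0$, the estimator is
\begin{equation}\label{eq:est}
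\wh f_{\la,M}(x)=\phi(x)^\top\wh w,\qquad
\wh w=\operatorname*{argmin}_{w\in\R^M}\ \frac1n\sum_{i=1}^n\big(y_i-\phi(x_i)^\top w\big)^2+\la\nor w^2 .
\end{equation}

\section{Main Results}\label{sec:main}

We start with the basic bound and then state the general one, which contains it.

\subsection{$O(\sqrt n\log n)$ features suffice for an $O(1/\sqrt n)$ bound}

\begin{theorem}\label{thm:basic}
Suppose $|y|\le b$ a.s. Let $\delta\in(0,1]$, $n\ge n_0$, $\la=n^{-1/2}$ and
\[
M\ge16\kappa^2\sqrt n\,\log\frac{30\kappa^2\sqrt n}{\delta}.
\]
Then, with probability at least $1-\delta$,
\[
\EE(\wh f_{\la,M})-\EE(\fh)\le\frac{c_1\log(30/\delta)}{\sqrt n}.
\]
Here $n_0$ depends only on $\kappa,\delta$, and $c_1$ only on $\kappa,b,\nor{\fh}_\hh$.
\end{theorem}

This is Theorem~1 of \cite{RR}, with one logarithm of $1/\delta$ in the bound instead of its square.

\subsection{Refined Results: Fast rates and compatible features}

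Let $L$ be the integral operator of $K$ on $L^2$, and let $\psi_\omega=\psi(\cdot,\omega)$. For any operator $A$ write $A_\la=A+\la I$. Define
\[
\mathcal N(\la)=\tr(LL_\la^{-1}),\qquad
\mathcal F_\infty(\la)=\esssup_{\omega}\nor{L_\la^{-1/2}\psi_\omega}^2 .
\]
The hypotheses are those of \cite{RR}.

\begin{assumption}[Outputs and target]\label{ass:target}
There are $\sigma,B>0$ with $\E[|y|^k\mid x]\le\frac12k!\,\sigma^2B^{k-2}$ for all integers $k\ge2$. Also $\fh=L^rg$ in $L^2$, with $r\in[1/2,1]$ and $\nor g\le R$.
\end{assumption}

\begin{assumption}[Capacity and compatibility]\label{ass:cap}
There are $\gamma,\alpha\in[0,1]$ and $Q,F\ge1$ with $\mathcal N(\la)\le Q^2\la^{-\gamma}$ and $\mathcal F_\infty(\la)\le F\la^{-\alpha}$ for all $\la>0$.
\end{assumption}

\begin{theorem}\label{thm:fast}
Let Assumptions~\ref{ass:target} and~\ref{ass:cap} hold. Let $\delta\in(0,1]$, $\la=n^{-\frac1{2r+\gamma}}$ and
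\[
M\ge c_0\,n^{\frac{\alpha+(1+\gamma-\alpha)(2r-1)}{2r+\gamma}}\log\frac{30\kappa^2}{\la\delta},
\qquad c_0=16(\kappa Q)^{4r-2}F^{2-2r}.
\]
\begin{enumerate}
\item[(a)] If $2r+\gamma>1$ and $n\ge n_0$, then with probability at least $1-\delta$,
\[
\EE(\wh f_{\la,M})-\EE(\fh)\le c_1\log(30/\delta)\;n^{-\frac{2r}{2r+\gamma}} .
\]
\item[(b)] If $2r+\gamma=1$ and $|y|\le b$ a.s., the same holds for all $n\ge1$ with $\log^2(30/\delta)$ in place of $\log(30/\delta)$.
\end{enumerate}
The constant $c_1$ is independent of $n,M,\delta$, and $n_0$ depends only on $\kappa,r,\gamma,\delta$.
\end{theorem}

This contains Theorem~3 of \cite{RR}. The choice $\alpha=1$, $F=\kappa^2$ is always allowed and gives their Theorem~2. Part (b) is the single point $r=1/2$, $\gamma=0$. We treat it because the statements in \cite{RR} include it, although the formula for $n_0$ given there is infinite at that point. Our numerical factors in $c_1$ are larger than those in the appendix of \cite{RR}.

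\paragraph{Comparison with \cite{RR}.}
We keep the operators of \cite{RR} and their observation that $y-\fh(x)$ is orthogonal to almost every feature. Their proof estimates several norms of differences between empirical and population operators, combines two of them by the Cordes inequality, and controls the random effective dimension by a second order expansion. Here the difference is applied to one fixed vector before any norm is taken. Interpolation then amounts to cutting that vector in two, and the effective dimension is bounded by a scalar average. The operator Bernstein inequality is replaced by Proposition~\ref{prop:lower}.

\paragraph{Comparison with other proofs.}
Closest in aim is the work of Lanthaler and Nelsen \cite{LN}, who avoid matrix concentration through Rademacher complexity estimates. They obtain the rate $1/\sqrt n$ when the regression function lies in $\hh$, even without the factor $\log n$ in $M$, and leave fast rates open. Mourtada and Rosasco \cite{MR} analyze exact ridge regression by exchangeability. Their bound is in expectation, assumes a well-specified model, and does not give the faster rates for $r>1/2$. Li et al.\ \cite{LTOS} use both matrix concentration and Rademacher complexities. The papers \cite{LLW,NM,Wang} develop the operator approach further to cover $r<1/2$, other spectral methods or heavy tails. We do not consider those extensions.

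\paragraph{Steps of the proof.}
We compare $\wh f_{\la,M}$ with the population ridge solution on the same features, and that with the population ridge solution for $K$. Such intermediate points are standard \cite{SZ,CDV,NM}, as is the fact that least squares needs only lower bounds on covariances \cite{Oliveira}. Bounding the weights through a lower bound on the feature covariance goes back to Bach \cite{Bach}. Both comparisons are then settled by Propositions~\ref{prop:lower} and~\ref{prop:bern}.

Proposition~\ref{prop:bern} and its proof are due to Pinelis \cite{Pinelis}. Proposition~\ref{prop:lower} is also a known statement up to constants \cite{AW,Tropp12,Minsker}, but we have not seen our proof of it elsewhere. That proof joins three familiar ideas: the contraction estimate for randomized Kaczmarz \cite{SV}, gradient descent as the mean of multi-pass stochastic gradient descent \cite{LR}, and the expansion of a trace into random words \cite{AR}. For other routes to matrix concentration without Lieb's theorem, see \cite{MJCFT,Tropp16}.

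\section{Conclusion}

The bounds of \cite{RR} follow from one argument used twice, once for the features and once for the data. It needs a lower bound on a covariance and the concentration of an average of vectors, and both have short direct proofs. The factor $\log n$ in the number of features enters only through the lower bound. In view of \cite{LN}, it is natural to ask whether it can be removed for the fast rates too.

\appendix

\section{Proofs}\label{app:proofs}

Section~\ref{sec:analytic} reduces the excess risk to two averages of vectors, Section~\ref{sec:prob} bounds them, and Section~\ref{sec:final} chooses $\la$.

\subsection{Operators and Notation}

Define $S:\R^M\to L^2$ by $Sw=\phi(\cdot)^\top w$. There are two covariances, each with an empirical version:
\begin{align*}
L&=\E_\omega\,\psi_\omega\otimes\psi_\omega, &
\wh L&=\frac1M\sum_{j=1}^M\psi_{\omega_j}\otimes\psi_{\omega_j}=SS^*,\\
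C&=\E_x\,\phi(x)\phi(x)^\top=S^*S, &
\wh C&=\frac1n\sum_{i=1}^n\phi(x_i)\phi(x_i)^\top .
\end{align*}
The formula for $L$ is Fubini's theorem. The operators $\wh L$ and $C$ have the same nonzero eigenvalues. Almost surely $\nor{\psi_\omega}\le\kappa$ and $\nor{\phi(x)}\le\kappa$; in particular $\nor L\le\kappa^2$. The variable $\ell(\omega)=\nor{L_\la^{-1/2}\psi_\omega}^2$ has mean $\mathcal N(\la)$ and essential supremum $\mathcal F_\infty(\la)\le\kappa^2/\la$.

For positive operators $A,\wh A$, the inequality $\wh A_\la\succeq A_\la/8$ says that $A_\la^{1/2}\wh A_\la^{-1}A_\la^{1/2}$ has norm at most $8$. It therefore implies
\begin{equation}\label{eq:solve}
\wh A_\la^{-1}\preceq8A_\la^{-1}
\qquad\text{and}\qquad
\nor{A_\la^{1/2}h}\le8\,\nor{A_\la^{-1/2}\wh A_\la h}\quad\text{for all }h.
\end{equation}

\subsection{Analytic Result}\label{sec:analytic}

Put
\[
u=L_\la^{-1}\fh,\qquad \wh u=\wh L_\la^{-1}\fh,\qquad w=S^*\wh u,\qquad \varepsilon=y-\phi(x)^\top w,
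\]
and let $\varepsilon_i$ be the value of $\varepsilon$ at $(x_i,y_i)$. The vector $u$ is deterministic, and $w$ depends only on the features. The two averages to be controlled are
\[
\Delta_1=\nor{L_\la^{-1/2}(\wh L-L)u},\qquad
\Delta_2=\Big\lVert C_\la^{-1/2}\Big(\frac1n\sum_{i=1}^n\varepsilon_i\phi(x_i)-\E_{x,y}\,\varepsilon\phi(x)\Big)\Big\rVert .
\]

\begin{lemma}\label{lem:analytic}
Almost surely on the event that $\wh L_\la\succeq L_\la/8$ and $\wh C_\la\succeq C_\la/8$,
\[
\big(\EE(\wh f_{\la,M})-\EE(\fh)\big)^{1/2}\le\la\nor u+8\sqrt\la\,\Delta_1+8\Delta_2 .
\]
\end{lemma}

\begin{proof}
Let $z=y-\fh(x)$. Since $\fh$ minimizes $\EE$ on $\hh$, we have $\E[zK(x,x')]=0$ for every fixed $x'$. Taking for $(x',z')$ an independent copy of $(x,z)$,
\[
\int\big(\E[z\psi(x,\omega)]\big)^2d\pi(\omega)=\E[zz'K(x,x')]=0 .
\]
So $\E_{x,y}\,z\phi(x)=0$ almost surely, and hence $\EE(\wh f_{\la,M})-\EE(\fh)=\nor{S\wh w-\fh}^2$.

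Next, $Sw=\wh L\wh u=\fh-\la\wh u$. This gives $\E_{x,y}\,\varepsilon\phi(x)=S^*(\fh-Sw)=\la w$ and
\[
S\wh w-\fh=-\la u-\la(\wh u-u)+S(\wh w-w).
\]
From $\wh L_\la\wh u=L_\la u$ and the normal equation $\wh C_\la\wh w=\frac1n\sum_iy_i\phi(x_i)$ we get
\[
\wh L_\la(\wh u-u)=(L-\wh L)u,\qquad
\wh C_\la(\wh w-w)=\frac1n\sum_{i=1}^n\varepsilon_i\phi(x_i)-\la w .
\]
By \eqref{eq:solve}, $\sqrt\la\nor{\wh u-u}\le\nor{L_\la^{1/2}(\wh u-u)}\le8\Delta_1$ and $\nor{S(\wh w-w)}\le\nor{C_\la^{1/2}(\wh w-w)}\le8\Delta_2$.
\end{proof}

\subsection{Probabilistic Estimates}\label{sec:prob}

Let Assumption~\ref{ass:target} hold, let $0<\la\le\kappa^2$ and $\delta\in(0,1]$, and set
\[
t=\log\frac{30}\delta,\quad N=1\vee\mathcal N(\la),\quad G=1\vee\mathcal F_\infty(\la),\quad
M_*=\Big(\frac{\kappa^2N}\la\Big)^{2r-1}G^{2-2r}.
\]
Then $N\le G\le\kappa^2/\la$, and so $G\le M_*$. In this subsection we suppose that
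\begin{equation}\label{eq:sizes}
M\ge16\,G\,(t+\log N),\qquad n\ge16\,\frac{\kappa^2}\la\,(t+\log N).
\end{equation}
The source condition will be used in the form
\begin{equation}\label{eq:source}
u=L_\la^{r-1}g',\qquad\text{where } g'=L_\la^{-r}L^rg\ \text{ has }\ \nor{g'}\le R .
\end{equation}

\begin{lemma}[Sampling the features]\label{lem:features}
With probability at least $1-6e^{-t}$,
\begin{gather*}
\wh L_\la\succeq L_\la/8,\qquad \nor w\le3R\kappa^{2r-1},\qquad \tr(CC_\la^{-1})\le18N,\\
\sqrt\la\,\Delta_1\le10R\la^r\sqrt{M_*t/M}.
\end{gather*}
\end{lemma}

\begin{proof}
We use Proposition~\ref{prop:lower} once and Proposition~\ref{prop:bern} twice. Each use fails with probability at most $2e^{-t}$.

Proposition~\ref{prop:lower} with $v=\psi_\omega$ gives the first claim. The second follows from \eqref{eq:solve}:
\[
\nor w^2=\scal{\wh u}{\wh L\wh u}\le\scal{\fh}{\wh L_\la^{-1}\fh}\le8\nor{L_\la^{-1/2}L^rg}^2\le8R^2\kappa^{4r-2}.
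\]
Apply Proposition~\ref{prop:bern} to the scalar $\ell(\omega)$, with $s^2=GN$ and $a=G$. Since $Gt/M\le1/16$, it gives, together with \eqref{eq:solve},
\[
\tr(CC_\la^{-1})=\tr(\wh L\wh L_\la^{-1})\le\frac8M\sum_{j=1}^M\ell(\omega_j)\le8\Big(N+\sqrt N+\frac14\Big)\le18N .
\]

For the last claim, let $\xi_h=\scal{\psi_\omega}{h}L_\la^{-1/2}\psi_\omega$ for $h\in L^2$, and define the seminorm
\[
q(h)=4\big(\E\nor{\xi_h}^2\big)^{1/2}+G^{-1/2}\esssup\nor{\xi_h}.
\]
The distance from the empirical mean of $\xi_u$ to its expectation is $\Delta_1$. Hence Proposition~\ref{prop:bern} and $Gt/M\le1/16$ give $\Delta_1\le q(u)\sqrt{t/M}$. As $\nor{\xi_h}^2=\scal{\psi_\omega}h^2\ell(\omega)$, we have
\[
q(h)\le5\kappa\sqrt N\,\nor h\qquad\text{and}\qquad q(h)\le5\sqrt G\,\nor{L_\la^{1/2}h}.
\]
Both bounds use $\ell\le G$. The first also uses $|\scal{\psi_\omega}h|\le\kappa\nor h$ and $\E\ell\le N$. The second uses $\E\scal{\psi_\omega}h^2\le\nor{L_\la^{1/2}h}^2$ and $|\scal{\psi_\omega}h|\le\sqrt G\nor{L_\la^{1/2}h}$.

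Write $u=u_++u_-$, where $u_+$ is the projection of $u$ on the eigenspaces of $L_\la$ with eigenvalue above $\tau=\kappa^2N/G$. By \eqref{eq:source} and $1/2\le r\le1$, we have $\nor{u_+}\le R\tau^{r-1}$ and $\nor{L_\la^{1/2}u_-}\le R\tau^{r-1/2}$. Therefore
\[
q(u)\le5R\big(\kappa\sqrt N\,\tau^{r-1}+\sqrt G\,\tau^{r-1/2}\big)=10R(\kappa^2N)^{r-1/2}G^{1-r}=10R\la^{r-1/2}\sqrt{M_*}.\qedhere
\]
\end{proof}

\begin{lemma}[Sampling the data]\label{lem:data}
Let $D=3R\kappa^{2r}$, $\bar\sigma=\sigma+D$ and $\bar B=B+D$. Fix features for which the conclusions of Lemma~\ref{lem:features} hold. With probability at least $1-23e^{-t}$ over the data,
\[
\wh C_\la\succeq C_\la/8,\qquad
\Delta_2\le24\,\bar\sigma\sqrt{\frac{Nt}n}+\frac{8\bar B\kappa t}{\sqrt\la\,n}.
\]
\end{lemma}

\begin{proof}
The variable $\nor{C_\la^{-1/2}\phi(x)}^2$ is at most $\kappa^2/\la$ and has mean $\tr(CC_\la^{-1})\le18N$. By Proposition~\ref{prop:lower} with $v=\phi(x)$, the first claim fails with probability at most $21e^{-t}$. Since $|\phi(x)^\top w|\le D$, for $k\ge2$ we have
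\[
\E[|\varepsilon|^k\mid x]\le2^{k-1}\big(\tfrac12k!\,\sigma^2B^{k-2}+D^k\big)\le k!\,\bar\sigma^2(2\bar B)^{k-2}.
\]
So Proposition~\ref{prop:bern} applies to $\varepsilon\,C_\la^{-1/2}\phi(x)$ with $s=6\bar\sigma\sqrt N$ and $a=2\bar B\kappa/\sqrt\la$. This gives the second claim.
\end{proof}

\subsection{Proof of the Main Results}\label{sec:final}

We first record the bound for a general $\la$. It is the counterpart of Theorem~5 of \cite{RR}, whose conditions on $n$ and $M$ imply \eqref{eq:sizes}.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:target}, let $0<\la\le\kappa^2$ and suppose \eqref{eq:sizes}. With probability at least $1-\delta$,
\begin{equation}\label{eq:general}
\big(\EE(\wh f_{\la,M})-\EE(\fh)\big)^{1/2}\le
R\la^r\Big(1+80\sqrt{\frac{M_*t}M}\Big)+192\,\bar\sigma\sqrt{\frac{Nt}n}+\frac{64\bar B\kappa t}{\sqrt\la\,n}.
\end{equation}
\end{theorem}

\begin{proof}
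By \eqref{eq:source}, $\la\nor u\le R\la^r$. Insert this and Lemmas~\ref{lem:features} and~\ref{lem:data} in Lemma~\ref{lem:analytic}. The failure probability is at most $29e^{-t}\le\delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fast}]
Here $\la\le1$, so Assumption~\ref{ass:cap} gives $N\le Q^2\la^{-\gamma}$ and $G\le F\la^{-\alpha}$. Thus
\[
N/n\le Q^2\la^{2r},\qquad 16M_*\le c_0\,\la^{-\alpha-(1+\gamma-\alpha)(2r-1)}.
\]
As $N\le\kappa^2/\la$, the hypothesis on $M$ yields $M\ge16M_*(t+\log N)$. So the first condition in \eqref{eq:sizes} holds, and the first two terms of \eqref{eq:general} sum to at most $(21R+192Q\bar\sigma)\sqrt t\,\la^r$.

(a) Now $n\la$ is a positive power of $n$, and $N\le\kappa^2n$. Hence the second condition in \eqref{eq:sizes} holds for $n\ge n_0(\kappa,r,\gamma,\delta)$. That condition also bounds the last term of \eqref{eq:general} by $16\bar B\sqrt{t/n}\le16\bar B\sqrt t\,\la^r$. The claim follows with $c_1=(21R+192Q\bar\sigma+16\bar B)^2$.

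(b) Now $\la=1/n$ and $\gamma=0$. The function $\mathcal N$ is bounded, so $L$ has finite rank. If $L=0$ the excess risk is zero; otherwise let $\mu$ be the least nonzero eigenvalue of $L$. A random vector is a.s.\ orthogonal to the null space of its second moment operator, so $\psi_{\omega_j}\in\operatorname{ran}L$ and $\phi(x)\in\operatorname{ran}C$. When $\wh L_\la\succeq L_\la/8$, each nonzero eigenvalue $\nu$ of $\wh L$, and so of $C$, therefore has $\nu+\la\ge\mu/8$. It follows that $\nor{C_\la^{-1/2}\phi(x)}^2\le8\kappa^2/\mu$.

The condition on $n$ in \eqref{eq:sizes} served only to apply Proposition~\ref{prop:lower} in Lemma~\ref{lem:data}. It can thus be replaced by $n\ge ct$, where $c=128\kappa^2\mu^{-1}(1+2\log Q)$. For such $n$, \eqref{eq:general} bounds the excess risk by $(21R+192Q\bar\sigma+64\bar B\kappa)^2t^2/n$. For $n<ct$, comparing $\wh w$ with $0$ in \eqref{eq:est} gives $\nor{\wh w}^2\le b^2n$, so that $\EE(\wh f_{\la,M})\le4\kappa^2b^2n\le(2\kappa bc)^2t^2/n$.
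\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:basic}]
The inclusion $\iota:\hh\to L^2$ satisfies $\iota\iota^*=L$. By its polar decomposition, $\fh=L^{1/2}g$ with $\nor g\le\nor{\fh}_\hh$. Apply Theorem~\ref{thm:fast}(a) with $r=1/2$, $\gamma=\alpha=1$, $Q^2=F=\kappa^2$ and $\sigma=B=b$.
\end{proof}

\section{Concentration Inequalities}\label{app:conc}

All random vectors below take values in a separable real Hilbert space. The first result replaces matrix concentration. The idea is that half a pass of stochastic gradient descent on a sample mostly meets unused points, and so contracts as it would on the population. Gradient descent on the sample is its mean and contracts at least as fast. This rules out a small eigenvalue.

\begin{proposition}[Lower bound for an empirical covariance]\label{prop:lower}
Let $v_1,\dots,v_m$ be independent copies of a vector $v$ with $\E\nor v^2<\infty$. Put $A=\E\,v\otimes v$ and $\wh A=\frac1m\sum_iv_i\otimes v_i$. If $\la>0$ and $\nor{A_\la^{-1/2}v}^2\le\Gamma$ a.s., with $\Gamma\ge1$, then
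\[
\PP\big(\wh A_\la\not\succeq A_\la/8\big)\le\tfrac87\,\tr(AA_\la^{-1})\,e^{-m/(16\Gamma)} .
\]
\end{proposition}

\begin{proof}
Let $\eta=1/(2\Gamma)$, $p=\lceil m/2\rceil$, $W=AA_\la^{-1}$, and
\[
H_i=A_\la^{-1/2}(v_i\otimes v_i+\la I)A_\la^{-1/2},\qquad T_i=I-\eta H_i .
\]
Write $H$ and $T=I-\eta H$ for their averages over $i$. The event to be bounded is $H\not\succeq I/8$. We have $\E H_i=I$ and $I-W\preceq H_i\preceq(\Gamma+1)I$. Hence $0\preceq T_i\preceq I$ and $\E T_i^2\preceq\E T_i=(1-\eta)I$.

Fix a vector $h_0$. Draw $J_1,\dots,J_p$ uniformly from $\{1,\dots,m\}$, independently of each other and of the $v_i$, and set $h_k=T_{J_k}h_{k-1}$. Averaging over the indices gives $\E_Jh_p=T^ph_0$.

Now hold the indices fixed and average over the $v_i$. We always have $\nor{h_k}\le\nor{h_{k-1}}$. If $J_k\notin\{J_1,\dots,J_{k-1}\}$, then $T_{J_k}$ is independent of $h_{k-1}$, and $\E_v\nor{h_k}^2\le(1-\eta)\E_v\nor{h_{k-1}}^2$. Whatever the earlier indices are, this case has probability at least $1/2$, because $k-1<m/2$. So $\E\nor{h_k}^2\le(1-\eta/2)\E\nor{h_{k-1}}^2$, and by Jensen's inequality
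\[
\E\nor{T^ph_0}^2\le\E\nor{h_p}^2\le(1-\eta/2)^p\nor{h_0}^2 .
\]
Summing over $h_0=W^{1/2}e_j$, for an orthonormal basis $(e_j)$, we obtain
\[
\E\tr(T^pWT^p)\le(1-\eta/2)^p\tr W .
\]

Suppose $H\not\succeq I/8$. Since $H-I$ is compact, $H$ has a unit eigenvector $e$ with eigenvalue below $1/8$. From $H\succeq I-W$ we get $\scal e{We}\ge7/8$, and so
\[
\tr(T^pWT^p)\ge\scal{T^pe}{WT^pe}\ge\tfrac78(1-\eta/8)^{2p}\ge\tfrac78(1-\eta/4)^p .
\]
By Markov's inequality and $1-\eta/2\le(1-\eta/4)^2$, this has probability at most $\frac87(1-\eta/4)^p\tr W\le\frac87e^{-\eta m/8}\tr W$.
\end{proof}

The second result is Bernstein's inequality for vectors. We include the argument of Pinelis \cite{Pinelis} so that no concentration inequality is assumed.

\begin{proposition}[Averages of random vectors]\label{prop:bern}
Let $\xi_1,\dots,\xi_m$ be independent copies of a vector $\xi$ with $\E\nor\xi^k\le\frac12k!\,s^2a^{k-2}$ for all integers $k\ge2$. (This holds if $\E\nor\xi^2\le s^2$ and $\nor\xi\le a$ a.s.) For $t>0$, with probability at least $1-2e^{-t}$,
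\[
\Big\lVert\frac1m\sum_{i=1}^m\xi_i-\E\xi\Big\rVert\le4s\sqrt{\frac tm}+\frac{4at}m .
\]
\end{proposition}

\begin{proof}
We may assume $s>0$. The function $\Phi(h)=\cosh\nor h$ is smooth. Its Hessian equals $\cosh\nor h$ along $h$ and $\sinh\nor h/\nor h$ on the orthogonal complement, so it is at most $\Phi(h)I$. Also $\Phi(h+z)\le e^{\nor z}\Phi(h)$. Taylor's formula with integral remainder then gives
\[
\Phi(h+z)\le\Phi(h)+\scal{\nabla\Phi(h)}z+\Phi(h)\big(e^{\nor z}-1-\nor z\big).
\]
Let $\theta=(4a+2s\sqrt{m/t})^{-1}$ and $z_i=\theta(\xi_i-\E\xi)$. Since $\E\nor{z_i}^k\le(2\theta)^k\E\nor\xi^k$ and $2\theta a\le1/2$,
\[
\E\big(e^{\nor{z_i}}-1-\nor{z_i}\big)\le2\theta^2s^2\sum_{k\ge2}(2\theta a)^{k-2}\le4\theta^2s^2 .
\]
Add the $z_i$ one at a time. The gradient terms have mean zero, so $\E\Phi(\sum_iz_i)\le e^{4m\theta^2s^2}$. As $\Phi(h)\ge e^{\nor h}/2$, Markov's inequality gives $\nor{\sum_iz_i}\le4m\theta^2s^2+t$ with probability at least $1-2e^{-t}$. Dividing by $m\theta$ proves the claim.
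\end{proof}

\end{document}
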